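\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{condition}[theorem]{Condition}

\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\vol}{vol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}

\title{High-Dimensional Weyl Law under Bounded Geometry:\\
Scalar Curvature and Metric Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We count Laplace eigenvalues on closed manifolds whose dimension $k$ may grow with the frequency $\lambda$. Suppose that the sectional curvatures lie in $[-1,1]$ and the injectivity radius is at least $1$. For $\lambda\geq Ck^{5/4}$, we prove that the spectral function equals Weyl's term times $\exp(k\mathcal S/12\lambda^2)$, where $\mathcal S$ is an explicit average of the scalar curvature. The relative error is $O(k^{5/4}/\lambda)$, and all constants are absolute. In particular, Weyl's law holds uniformly in this class when $\lambda/k^{3/2}\to\infty$. Round spheres show that neither $5/4$ nor $3/2$ can be lowered. When $\lambda/k^{5/4}\to\infty$, we also obtain an asymptotic formula for the $L^2$ metric entropy of a first-order Sobolev ball at precision $1/\lambda$.
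\end{abstract}

\section{Introduction}

The cost of storing a signal of bounded energy is governed by the number of frequencies that are visible at the prescribed precision. Weyl's law predicts this number from the volume of the domain. It is a statement about large frequencies in a fixed dimension, and it does not say how large the frequency must be when the dimension is itself large.

Iosevich, Vagharshakyan and Wyman \cite{IVW} were led by a compression problem to the count
\begin{equation}\label{lattice}
\sharp\Bigl\{u\in\mathbb Z^k:\ \sum_{i=1}^k\varepsilon_i^2u_i^2\leq\lambda^2\Bigr\}.
\end{equation}
They point out that such counts are usually studied in a fixed dimension, as in work on Weyl's law, whereas compression calls for control in $k$. The revised version of their paper shows that \eqref{lattice} is asymptotic to the volume of the ellipsoid when $\lambda/(k\max\varepsilon_i)\to\infty$. Now \eqref{lattice} is the eigenvalue counting function of a flat rectangular torus. In this paper we ask for the corresponding law on an arbitrary closed manifold of bounded geometry.

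The answer is that curvature changes the leading term. Let $N(x,\lambda)$ be the spectral function of a closed $k$-dimensional manifold, and let $W(\lambda)$ be that of $\mathbb R^k$. Suppose that the sectional curvatures lie in $[-1,1]$ and the injectivity radius is at least $1$. Our main result is that, for $\lambda\geq Ck^{5/4}$,
\[
N(x,\lambda)=W(\lambda)\exp\left(\frac{k\,\mathcal S(x,\lambda)}{12\lambda^2}\right)\left(1+O\left(\frac{k^{5/4}}{\lambda}\right)\right).
\]
Here $\mathcal S(x,\lambda)$ is an average of the scalar curvature at distances of order $k/\lambda$ from $x$. The constants are absolute, and no bound on derivatives of the curvature is assumed.

The scalar curvature can be of order $k^2$. Weyl's law therefore sets in at frequency $k^{3/2}$. Between $k^{5/4}$ and $k^{3/2}$ it can fail by a factor as large as $e^{c\sqrt k}$, and the formula identifies this factor. Both thresholds are attained by round spheres. We do not treat frequencies below $Ck^{5/4}$ on manifolds of curvature of order one.

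The proof has to do without the Poisson summation formula, and it uses no wave parametrix. Instead we weight the spectrum by the heat kernel at time $k/2\lambda^2$. In $\mathbb R^k$ this produces a Gamma distribution, and dilation invariance gives a first-order differential equation for its Stieltjes transform. We show that the equation survives on the manifold with a small error, up to a short distance from the real axis. The geometric input is an energy estimate along Brownian loops. The same estimate evaluates the heat kernel on the diagonal.

\subsection*{Organization}

Section \ref{s:setting} states the results. Sections \ref{s:field} and \ref{s:rough} fix notation and collect rough estimates. Sections \ref{s:loops} and \ref{s:resolvent} contain the two main steps, and Section \ref{s:pleijel} completes the proof of the theorem. Section \ref{s:last} treats codebooks and the sharpness of the thresholds.

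\section{Compression on a manifold}\label{s:setting}

\subsection{The class $\mathcal X$}

Throughout, $C$, $c$ and all implied constants are absolute, unless a subscript shows a dependence on an exponent $j$.

\begin{condition}[Bounded geometry]\label{cond}
$(M,g)$ is a smooth closed connected Riemannian manifold of dimension $k\geq2$. Its sectional curvatures lie in $[-K,K]$, and its injectivity radius is at least $\ell>0$.
\end{condition}

Put $\rho=\min(\ell,k^{-1/4}K^{-1/2})$, with $\rho=\ell$ if $K=0$. Let $\mathcal X$ be the class of signals $f:M\to\mathbb R$ with
\[
\int_M\bigl(|\nabla f|^2+\rho^{-2}f^2\bigr)\leq R^2 .
\]

\subsection{The compression problem}

\begin{definition}[Codebook size]
Let $\tau(\varepsilon)$ be the least number of balls of radius $\varepsilon$ in $L^2(M)$ that cover $\mathcal X$.
\end{definition}

We want an asymptotic formula for $\ln\tau(\varepsilon)$ that is uniform in $M$ and $k$.

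\subsection{Reduction to a spectral problem}

Let $H=-\Delta$, and let $e_j$ be a real orthonormal basis with $He_j=\lambda_j^2e_j$. In this basis $\mathcal X$ is an ellipsoid with semi-axes $R(\lambda_j^2+\rho^{-2})^{-1/2}$. We are thus led to
\[
N(x,\lambda)=\sum_{\lambda_j\leq\lambda}e_j(x)^2,\qquad
N(\lambda)=\int_MN(x,\lambda)\,dx,
\]
and to the Euclidean value
\[
W(\lambda)=\frac{\lambda^k}{(4\pi)^{k/2}\,\Gamma(\frac k2+1)} .
\]
Set
\begin{equation}\label{delta}
\delta=\frac{k}{\lambda\rho}=\max\left(\frac{k}{\lambda\ell},\ \frac{k^{5/4}\sqrt K}{\lambda}\right),\qquad t=\frac{k}{4\lambda^2}.
\end{equation}

\begin{definition}[Averaged scalar curvature]
Let $p_s$ be the kernel of $e^{-sH}$ and let $S$ be the scalar curvature. For $0<s<2t$ put
\[
\pi_s=\frac{p_s(x,\cdot)\,p_{2t-s}(x,\cdot)}{p_{2t}(x,x)},\qquad
\mathcal S(x,\lambda)=\frac{3}{4t^3}\int_0^{2t}s(2t-s)\int_MS\,\pi_s\,ds .
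\]
\end{definition}

The function $\pi_s$ is the probability density at time $s$ of a Brownian loop based at $x$. The weight in $s$ has total mass one, so $\min S\leq\mathcal S\leq\max S$. In particular $\mathcal S=S$ when the scalar curvature is constant.

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0>0$ with the following property. Assume Condition \ref{cond} and $\delta\leq c_0$. Then, for every $x\in M$,
\begin{equation}\label{main}
N(x,\lambda)=W(\lambda)\exp\left(\frac{k\,\mathcal S(x,\lambda)}{12\lambda^2}\right)\bigl(1+O(\delta)\bigr),
\end{equation}
and also
\begin{equation}\label{mainheat}
N(x,\lambda)=\frac{(k/2)^{k/2}}{\Gamma(\frac k2+1)}\;p_{k/2\lambda^2}(x,x)\bigl(1+O(\delta)\bigr).
\end{equation}
\end{theorem}

Since $|S|\leq k^2K$, the following is immediate.

\begin{corollary}[Onset of Weyl's law]\label{cor:onset}
Consider a sequence of frequencies and of manifolds that satisfy Condition \ref{cond} with $K=\ell=1$. If $\lambda/k^{3/2}\to\infty$, then $N(x,\lambda)/W(\lambda)\to1$ uniformly in $x$. If $\lambda/k^{5/4}\to\infty$ and each manifold has constant scalar curvature, then $N(\lambda)\sim\vol(M)W(\lambda)$ if and only if $kS/\lambda^2\to0$.
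\end{corollary}

\begin{corollary}[Metric entropy]\label{cor:entropy}
Assume Condition \ref{cond}, and let $\lambda=R/\varepsilon$. If $\delta$ is below a sufficiently small absolute constant, then
\[
\ln\tau(\varepsilon)=\bigl(1+O(\sqrt\delta)\bigr)\frac{W(\lambda)}{k}\int_M\exp\left(\frac{k\,\mathcal S(x,\lambda)}{12\lambda^2}\right)dx .
\]
\end{corollary}

\subsection{Relation to Weyl's law and metric entropy}

On a fixed manifold, the relative error $O(1/\lambda)$ is the theorem of Levitan, Avakumovi\'c and H\"ormander \cite{A,H}. Explicit remainders are known for locally Euclidean and locally hyperbolic metrics \cite{Sa,MS}. Donnelly \cite{D} bounds eigenfunctions, and Chitour, Prandi and Rizzi \cite{CPR} bound heat kernel and Weyl remainders, in terms of curvature and injectivity radius. Their constants depend on the dimension. We know of no earlier asymptotic formula for $N(x,\lambda)$ on general manifolds that is uniform in $k$.

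For the torus in \eqref{lattice} we have $K=0$ and $\ell=\pi/\max\varepsilon_i$. The condition $\delta\to0$ is then exactly the regime of \cite{IVW}, whose error term is smaller than ours in that special case. For smaller radii in $\mathbb Z^k$, see \cite{MO}. The quantity $\ln\tau$ is the entropy of Kolmogorov and Tikhomirov \cite{KT}. For Euclidean domains of fixed dimension, its leading constant was derived from Weyl's law by Allard and B\"olcskei \cite{AB}. The block covering in Section \ref{s:last} is a standard device of that subject.

Our argument adapts several known ideas. Commuting with dilations to control a resolvent goes back to Rellich and to Mourre \cite{Mo}. Identifying a distribution through an approximate differential equation is the principle of Stein's method \cite{St}. The passage from the resolvent to the counting function is due to Pleijel \cite{P}. The computation in Lemma \ref{lem:energy} is related to the entropy formulas of Perelman and Ni \cite{Ni}. The weight $s(2t-s)$ agrees with the first-order term of the formal curvature expansion of Barvinsky and Vilkovisky \cite{BV}.

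\section{The dilation field}\label{s:field}

All statements are invariant under scaling, so from now on $\rho=1$. Then
\[
\delta=k/\lambda,\qquad kt=\delta^2/4,
\]
the injectivity radius is at least $1$, and the sectional curvatures are at most $k^{-1/2}$ in absolute value. We take $\delta$ to be below a small absolute constant, which is decreased finitely many times. Fix $x\in M$. We use the following notation and standard facts.

\begin{itemize}
\item We write $r=d(x,\cdot)$, $\bar r=\min(r,1)$ and $p_s=p_s(x,\cdot)$. On $2$-tensors, $|\cdot|$ is the Hilbert--Schmidt norm and $|\cdot|_{\op}$ is the operator norm. Thus $|B|\leq\sqrt k|B|_{\op}$. On vector fields, $\Delta=-\nabla^*\nabla$.

\item The curvature bound and the Laplacian comparison theorem give
\begin{equation}\label{comparison}
|\Ric|_{\op}\leq\sqrt k,\qquad \Delta r^2\leq2k(1+r^2).
\end{equation}
The second inequality holds on all of $M$ in the sense of distributions.

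\item Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac12]$ and $0$ on $[\frac34,\infty)$. Put
\[
Q=\int_0^r\chi(u)u\,du,\qquad X=\nabla Q,\qquad D=\nabla X-g .
\]
Then $X$ is smooth and $|X|\leq\bar r$.

\item We split $D=T+U$, where
\[
T=\chi\bigl(\tfrac12\nabla^2r^2-g\bigr),\qquad U=(\chi-1)g+r\chi'\,dr\otimes dr .
\]
The Hessian comparison theorem gives
\begin{equation}\label{T}
|T|_{\op}\leq k^{-1/2}\bar r^2,\qquad |T|\leq\bar r^2,\qquad TX=0 .
\end{equation}
The tensor $U$ vanishes for $r\leq\frac12$. Since $|\Delta r|\leq Ck$ where $\chi'\neq0$,
\begin{equation}\label{U}
|U|_{\op}\leq C,\qquad|\dv U|\leq Ck .
\end{equation}

\item The identity $\Delta\nabla F=\nabla\Delta F+\Ric\nabla F$ and the contracted Bianchi identity give
\begin{equation}\label{bianchi}
\Delta X=\dv D,\qquad\nabla\tr D=\dv D-\Ric X,\qquad\nabla S=2\dv\Ric .
\end{equation}
\end{itemize}

Our hypotheses give no bound on $\dv T$ or $\dv\Ric$. These terms will always be removed by integration by parts.

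\section{A rough heat kernel estimate}\label{s:rough}

In this section losses of size $C^k$ are harmless, because the bounds enter only through their logarithms or against Gaussian tails. Put $h_s=\ln p_s$.

\begin{lemma}\label{lem:rough}
For $0<s\leq2t$,
\begin{gather}
C^{-k}s^{-k/2}e^{-r^2/2s}\leq p_s\leq C^ks^{-k/2},\qquad\int_Mp_s\,e^{r^2/16s}\leq e^{k/4},\label{rough}\\
s|\nabla h_s|^2\leq C(k+r^2/s).\label{hamilton}
\end{gather}
\end{lemma}

\begin{proof}
We may assume $ks\leq1/8$. By \eqref{comparison}, the function
\[
(4\pi s)^{-k/2}\exp\Bigl(-\Bigl(\frac1{4s}+\frac k2\Bigr)r^2-k^2s\Bigr)
\]
is a weak subsolution of the heat equation. It tends to the unit mass at $x$ as $s\to0$, so it is at most $p_s$, as in \cite{CY}. This gives the lower bound.

Wang's inequality \cite{W} states that, if $\Ric\geq-\kappa$, then
\[
|e^{-sH}F(x')|^2\leq(e^{-sH}F^2)(x'')\exp\left(\frac{\kappa\,d(x',x'')^2}{1-e^{-2\kappa s}}\right).
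\]
Take $\kappa=k$ and integrate over $x''\in B(x',\sqrt{ks})$. The exponential is at most $e^k$, and by G\"unther's comparison theorem the ball has volume at least $c^ks^{k/2}$. Hence $\|e^{-sH}\|_{2\to\infty}^2\leq C^ks^{-k/2}$, which gives the upper bound.

For $0\leq u\leq s$ put $\xi=r^2/(8(s+u))$. By \eqref{comparison} we have $\partial_u\xi+|\nabla\xi|^2+\Delta\xi\leq k/4s$. Therefore $\frac{d}{du}\ln\int p_ue^\xi\leq k/4s$, which gives the integral bound.

Hamilton's estimate \cite{Ha} states that a solution $0<F\leq F_0$ of the heat equation on a closed manifold with $\Ric\geq-\kappa$ satisfies $u|\nabla\ln F|^2\leq(1+2\kappa u)\ln(F_0/F)$ at time $u$. Apply it to $p_{s/2+u}$ at $u=s/2$ and use \eqref{rough}. This gives \eqref{hamilton}.
\end{proof}

For $0<s<2t$, let $\E$ denote expectation with respect to $\pi_s$, and let $[\,\cdot\,]_j$ be the norm of $L^j(\pi_s)$. Write
\[
h=h_s,\qquad\tilde h=h_{2t-s},\qquad v=\frac{s(2t-s)}{2t}.
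\]
Note that $\pi_s=\pi_{2t-s}$ and $v\leq\min(s,2t-s)\leq2v$. For $s\leq t$, \eqref{rough} gives $\pi_s\leq C^kp_s$. By symmetry, $\E e^{r^2/32v}\leq C^k$ for all $s$. Hence there is an absolute constant $C_1$ such that
\begin{equation}\label{tail}
\pi_s(r^2\geq uv)\leq e^{-u/64}\qquad(u\geq C_1k).
\end{equation}
For each fixed $j$ it follows that $\pi_s(r\geq\frac12)\leq C_jv^j$. Using also \eqref{T}, \eqref{U} and \eqref{hamilton}, we get
\begin{equation}\label{moments}
\begin{gathered}
{}[r]_j\leq C_j\sqrt{kv},\qquad\bigl[|D|_{\op}\bigr]_j\leq C_j\sqrt k\,v,\\
[\nabla h]_j\leq C_j\sqrt{k/s},\qquad[\nabla\tilde h]_j\leq C_j\sqrt{k/(2t-s)} .
\end{gathered}
\end{equation}

\section{Brownian loops}\label{s:loops}

Put $\mathcal L=\Delta+2\nabla_{\nabla h}$ and $w=\nabla\tilde h-\nabla h$. The heat equation and integration by parts give, for smooth $F$,
\begin{equation}\label{transport}
\frac{d}{ds}\E F=\E(\partial_s-\mathcal L)F=\E(\partial_sF+w\cdot\nabla F).
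\end{equation}
Define
\[
Y=2s\nabla h+X,\qquad G=2s\nabla^2h+g=\nabla Y-D .
\]
In Euclidean space both vanish near $x$. The two terms of $Y$ have size $\sqrt{ks}$, and the next lemma shows that they nearly cancel.

\begin{lemma}\label{lem:energy}
We have $[Y]_2\leq Cks^{3/2}$ for $0<s<2t$, and $\int_0^{2t}[G]_2^2\,ds\leq Ck^2t^3$.
\end{lemma}

\begin{proof}
From $\partial_sh=\Delta h+|\nabla h|^2$ we get $(\partial_s-\mathcal L)\nabla h=-\Ric\nabla h$. Hence
\[
(\partial_s-\mathcal L)Y=-\dv D-2D\nabla h-2s\Ric\nabla h .
\]
Apply \eqref{transport} to $|Y|^2$. Integrate the term $\dv D$ by parts, using $\nabla\ln\pi_s=\nabla h+\nabla\tilde h$. The result is
\[
\frac d{ds}\E|Y|^2=-2\E|\nabla Y|^2+2\E\langle\nabla Y,D\rangle+2\E D(Y,w)-4s\,\E\Ric(Y,\nabla h).
\]
The first two terms add up to $\E(|D|^2-|G|^2-|\nabla Y|^2)$. By H\"older's inequality and \eqref{moments},
\[
\frac d{ds}[Y]_2^2+[G]_2^2\leq Ck^2s^2+Ck\sqrt s\,[Y]_2 .
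\]
Also $[Y]_2\leq C\sqrt{ks}\to0$ as $s\to0$. So the supremum $\beta$ of $[Y]_2$ over $(0,s]$ satisfies $\beta^2\leq Ck^2s^3+Cks^{3/2}\beta$. This proves the first bound, and integration gives the second.
\end{proof}

\begin{lemma}\label{lem:diagonal}
We have
\[
\ln\bigl((8\pi t)^{k/2}p_{2t}(x,x)\bigr)=\frac t3\,\mathcal S(x,\lambda)+O(k^2t^2).
\]
\end{lemma}

\begin{proof}
Put $\vartheta(s)=\E\tr D$, $\sigma(s)=\E S$ and $\mathcal R(s)=\E\Ric(X,X)$. We first express the left-hand side through $\vartheta$. The function $\Psi=h+Q/2s+\frac k2\ln(4\pi s)$ satisfies
\[
(\partial_s-\mathcal L)\Psi=-\frac{\tr D}{2s}-\frac{|Y|^2}{4s^2}+\frac{|X|^2-2Q}{4s^2}.
\]
The last numerator is bounded and vanishes for $r\leq\frac12$, so its expectation is $O(v^3)$.

As $s\to0$, the classical short-time asymptotics of the heat kernel show that $\Psi\to0$ uniformly wherever $r/\sqrt s$ is bounded. Moreover $|\Psi|\leq C(k+r^2/s)$ by \eqref{rough}. So \eqref{tail} gives $\E\Psi\to0$. As $s\to2t$, the density $\pi_s$ concentrates at $x$. By \eqref{transport} and Lemma \ref{lem:energy},
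\begin{equation}\label{viatheta}
\ln\bigl((8\pi t)^{k/2}p_{2t}(x,x)\bigr)=-\int_0^{2t}\frac{\vartheta}{2s}\,ds+O(k^2t^2)=-\int_0^{2t}\frac{\vartheta}{4v}\,ds+O(k^2t^2).
\end{equation}
The last step uses $\vartheta(s)=\vartheta(2t-s)$ and the first of the identities
\[
\frac1v=\frac1s+\frac1{2t-s},\qquad\frac{v'}v=\frac1s-\frac1{2t-s},\qquad v''=-\frac1t,\qquad(v')^2=1-\frac{2v}t .
\]

We now relate $\vartheta$ to $\sigma$. Let $B=D+2v\Ric$, so that $[|B|_{\op}]_4\leq C\sqrt k\,v$. By \eqref{transport} and \eqref{bianchi},
\begin{equation}\label{derivative}
(\vartheta+v\sigma)'=v'\sigma+\E(w\cdot\dv B)-\E\Ric(X,w).
\end{equation}
Integration by parts gives $\E(w\cdot\dv B)=b(s)-b(2t-s)$, where
\begin{align*}
b(s)&=\E\langle B,\nabla^2h\rangle+\E B(\nabla h,\nabla h)=-\frac{\E\tr B}{2s}+\frac{\E B(X,X)}{4s^2}+e(s),\\
e(s)&=\frac{\E\langle B,G\rangle}{2s}+\frac{\E B(Y,Y-2X)}{4s^2}.
\end{align*}
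Since $[Y-2X]_4\leq C\sqrt{ks}$, Lemma \ref{lem:energy} gives $|e(s)|\leq Ck[G]_2+Ck^2s$, and then $\int_0^{2t}|e|\leq Ck^2t^2$. Next,
\[
\E\tr B=\vartheta+2v\sigma,\qquad\E B(X,X)=2v\mathcal R+O(v^3),
\]
because $TX=0$. Finally, Lemma \ref{lem:energy} at the times $s$ and $2t-s$ gives
\[
\E\Ric(X,w)=\frac{v'}{2v}\mathcal R+O(k^2t).
\]
On the right of \eqref{derivative}, the terms in $\sigma$ and $\mathcal R$ cancel. What remains is
\[
(\vartheta+v\sigma)'=-\frac{v'}{2v}\vartheta+e_1,\qquad\int_0^{2t}|e_1|\leq Ck^2t^2 .
\]
Multiply by $v'$, which is bounded by $1$, and integrate by parts. The function $\vartheta+v\sigma$ tends to $0$ at both endpoints, so
\[
\frac1t\int_0^{2t}(\vartheta+v\sigma)\,ds=-\int_0^{2t}\frac{\vartheta}{2v}\,ds+\frac1t\int_0^{2t}\vartheta\,ds+O(k^2t^2).
\]
Thus \eqref{viatheta} equals $\frac1{2t}\int_0^{2t}v\sigma\,ds+O(k^2t^2)$, and this integral term is $t\mathcal S/3$.
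\end{proof}

\section{The resolvent}\label{s:resolvent}

From now on $s=t$ and $\|\cdot\|$ is the norm of $L^2(M)$. The pairing $(F_1,F_2)=\int F_1\cdot F_2$ and all tensors are extended to complex arguments bilinearly. Put $\psi=p_t/\|p_t\|$, so that $\psi^2=\pi_t$. By Lemma \ref{lem:energy} and \eqref{moments},
\begin{equation}\label{source}
2t\nabla\psi+X\psi=Y\psi,\qquad\|Y\psi\|\leq C\delta^2\sqrt t,\qquad\|(\tr D)\psi\|\leq C\delta^2\sqrt k .
\end{equation}

Let $\mu$ be the spectral measure of $\psi$ for $H$. It is the probability measure in which each $j$ contributes the mass $e^{-2t\lambda_j^2}e_j(x)^2/p_{2t}(x,x)$ at $\lambda_j^2$. Its Euclidean counterpart is
\[
d\mu_0(u)=\frac{(2t)^{k/2}}{\Gamma(k/2)}\,u^{k/2-1}e^{-2tu}\,du,\qquad u>0 .
\]
Let $m(z)=\int(u-z)^{-1}d\mu(u)$, and define $m_0$ from $\mu_0$ in the same way. Put $\Lambda=\lambda^2/\sqrt k$. By Stirling's formula the density of $\mu_0$ is at most $C/\Lambda$. This bound and an integration by parts give, for $\operatorname{Im}z>0$,
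\begin{equation}\label{gamma}
\operatorname{Im}m_0\leq C/\Lambda,\qquad zm_0'+\bigl(1-\tfrac k2+2tz\bigr)m_0+2t=0 .
\end{equation}

Let $z=a+iy$ with $a\leq\lambda^2$ and $y>0$. Put $\phi=(H-z)^{-1}\psi$, so that
\[
m=(\psi,\phi),\qquad m'=(\phi,\phi),\qquad\|\phi\|^2=\frac{\operatorname{Im}m}{y}\leq\frac1{y^2}.
\]
We measure the size of $\phi$, its frequency and the distance it spreads by
\[
n=\|\phi\|+\frac1{y+\Lambda},\qquad\omega=\sqrt{\lambda^2+y},\qquad L=\frac\lambda y+\frac\lambda\Lambda .
\]
Since $\lambda/\Lambda=2\sqrt t=\delta/\sqrt k$, we have
\begin{equation}\label{elementary}
\frac\delta{\sqrt k}\leq L,\qquad\sqrt k\leq\omega L,\qquad k\leq\delta\omega,\qquad\frac\omega y\leq2L,\qquad\frac{\sqrt t}y\leq Ln .
\end{equation}

\begin{lemma}\label{lem:weights}
Let $\mathbf 1$ be the indicator of $\{r\geq\frac12\}$, and let $Z=2t\nabla\phi+X\phi$. Then
\begin{gather}
\|\nabla\phi\|\leq C\omega n,\qquad\|\nabla^2\phi\|\leq C\omega^2n,\label{w1}\\
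\|\mathbf 1\phi\|\leq CLn,\qquad\|\mathbf 1\nabla\phi\|\leq C\omega Ln,\label{w2}\\
\|\bar r\nabla\phi\|\leq C\omega(L+\delta)n,\qquad\|\bar r^2\phi\|\leq C(L+\delta)^2n,\label{w3}\\
\|\nabla Z\|\leq C\omega Ln .\label{w4}
\end{gather}
\end{lemma}

\begin{proof}
For $u\geq0$ we have $u\leq|u-z|+\lambda^2$. Hence $\|H\phi\|\leq1+\lambda^2\|\phi\|\leq2\omega^2n$. Now \eqref{w1} follows from $\|\nabla\phi\|^2\leq\|H\phi\|\|\phi\|$ and Bochner's inequality $\|\nabla^2\phi\|^2\leq\|H\phi\|^2+\sqrt k\|\nabla\phi\|^2$.

Let $F\geq0$ be Lipschitz and put $\Xi=\|F\psi\|+2\|\,|\nabla F|\nabla\phi\|$. Multiplying $(H-z)\phi=\psi$ by $F^2\bar\phi$ and integrating gives
\[
\bigl|\,\|F\nabla\phi\|^2-z\|F\phi\|^2\bigr|\leq\Xi\|F\phi\| .
\]
The imaginary part and then the real part yield
\[
\|F\phi\|\leq\Xi/y,\qquad\|F\nabla\phi\|\leq\omega\,\Xi/y .
\]
Let $q=\min((r-r_0)_+,1)$, where $r_0^2=C_1kt/2$. By \eqref{tail}, $\|q\psi\|\leq C\sqrt t$ and $\|q^2\psi\|\leq Ct$. Take $F=q$ and then $F=q^2$. Using \eqref{elementary}, we get
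\[
\|q\phi\|\leq CLn,\qquad\|q\nabla\phi\|\leq C\omega Ln,\qquad\|q^2\phi\|\leq CL^2n .
\]
Since $r_0\leq C\delta\leq\frac14$, we have $\mathbf 1\leq4q$ and $\bar r\leq q+C\delta$. This proves \eqref{w2} and \eqref{w3}.

Let $P=\nabla^*\nabla$ act on vector fields. By \eqref{source} and \eqref{bianchi},
\begin{gather*}
(P-z)Z=V-\dv(\phi T),\\
V=Y\psi-2t\Ric\nabla\phi-2(g+D)\nabla\phi+T\nabla\phi-\phi\dv U .
\end{gather*}
Here $\|V\|\leq C(\sqrt t+\omega n)$ and $\|\phi T\|\leq n$. The spectral theorem gives
\[
\|\nabla(P-z)^{-1}\|\leq\sup_{u\geq0}\frac{\sqrt u}{|u-z|}\leq\frac\omega y,\qquad
\|\nabla(P-z)^{-1}\nabla^*\|\leq\sup_{u\geq0}\frac{u}{|u-z|}\leq\frac{\omega^2}y .
\]
So $\|\nabla Z\|\leq C\omega(\sqrt t+\omega n)/y$, and \eqref{elementary} gives \eqref{w4}.
\end{proof}

We can now show that $m$ almost satisfies the differential equation in \eqref{gamma}.

\begin{lemma}\label{lem:ode}
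For $a\leq\lambda^2$ and $y>0$, the function $\mathcal E=zm'+(1-\frac k2+2tz)m+2t$ satisfies
\[
|\mathcal E(z)|\leq C\omega^2L(L+\delta)n^2+C\delta^2\,\frac{\omega\lambda}{\Lambda}\,n .
\]
\end{lemma}

\begin{proof}
The operator $A=X\cdot\nabla+\frac12\dv X$ is antisymmetric. Hence $(H\phi,A\phi)=(\psi,A\phi)=-(A\psi,\phi)$. Integration by parts gives
\[
(H\phi,A\phi)=\int(g+D)(\nabla\phi,\nabla\phi)+\frac12\int\phi\,\nabla\tr D\cdot\nabla\phi,
\]
and $(\nabla\phi,\nabla\phi)=m+zm'$. By \eqref{source},
\begin{equation}\label{Apsi}
A\psi=2tH\psi-\frac k2\psi+\dv(Y\psi)-\frac12(\tr D)\psi,
\end{equation}
and $(H\psi,\phi)=1+zm$. Substitute \eqref{bianchi} for $\nabla\tr D$ and integrate $\dv T$ by parts. We obtain $\mathcal E=J_0-J_1-J_2+J_3$, where
\begin{align*}
J_0&=(Y\psi,\nabla\phi)+\tfrac12((\tr D)\psi,\phi),&
J_1&=\int(\tfrac12T+U)(\nabla\phi,\nabla\phi),\\
J_2&=\frac12\int\phi\,(\dv U-\Ric X)\cdot\nabla\phi,&
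J_3&=\frac12\int\phi\,\langle T,\nabla^2\phi\rangle .
\end{align*}
By \eqref{source} and \eqref{w1}, $|J_0|\leq C\delta^2\omega\lambda n/\Lambda$. By \eqref{w2} and \eqref{w3},
\begin{align*}
|J_1|&\leq C\bigl(k^{-1/2}(L+\delta)^2+L^2\bigr)\omega^2n^2,\\
|J_2|&\leq C\bigl(kL^2+\sqrt k(L+\delta)\bigr)\omega n^2 .
\end{align*}
Both are at most $C\omega^2L(L+\delta)n^2$ by \eqref{elementary}.

If $L\geq\delta$, then $|J_3|\leq\|\bar r^2\phi\|\|\nabla^2\phi\|\leq C\omega^2L^2n^2$. If $L<\delta$, we use $TX=0$ to write
\[
2t\langle T,\nabla^2\phi\rangle=\langle T,\nabla Z\rangle-\phi\langle T,\nabla X\rangle .
\]
Since $|\nabla X|\leq C\sqrt k$ and $\delta^2/t=4k$, the bounds \eqref{w3} and \eqref{w4} give
\[
|J_3|\leq\frac Ct\|\bar r^2\phi\|\bigl(\|\nabla Z\|+\sqrt k\,n\bigr)\leq Ck\omega Ln^2\leq C\omega^2\delta Ln^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:compare}
There is an absolute constant $C_2$ such that $\Phi=m-m_0$ satisfies
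\begin{align}
|\Phi(z)|&\leq\frac C\Lambda\Bigl(\frac{\lambda^2}{y^2}+\delta^2\Bigr)&&\text{if }\ \tfrac12\lambda^2\leq a\leq\lambda^2,\quad C_2\lambda\leq y\leq\Lambda,\label{near}\\
|\Phi(z)|&\leq\frac{Ck^2\delta^2}{\lambda^2}&&\text{if }\ a\leq\tfrac12\lambda^2,\quad y=\lambda^2/k .\label{far}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{gamma}, $(z^{1-k/2}e^{2tz}\Phi)'=z^{-k/2}e^{2tz}\mathcal E$. Also $\Phi\to0$ as $y\to\infty$. Integrating along the vertical ray $\zeta=a+i\eta$, we find
\begin{equation}\label{duhamel}
|\Phi(z)|\leq\frac1{|z|}\int_y^\infty\Bigl|\frac z\zeta\Bigr|^{k/2}|\mathcal E(\zeta)|\,d\eta .
\end{equation}
Below, $n$, $\omega$ and $L$ are evaluated at $\zeta$.

In the range of \eqref{near}, Bernoulli's inequality gives
\[
\Bigl|\frac z\zeta\Bigr|^{k/2}\leq\Bigl(\frac{1+4/k}{1+\eta^2/\lambda^4}\Bigr)^{k/4}\leq\frac{e}{\sqrt{1+\eta^2/2\Lambda^2}}\leq\frac{C\Lambda}{\Lambda+\eta}.
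\]
Moreover $|z|\geq\lambda^2/2$ and $\omega^2/\lambda^2\leq(\Lambda+\eta)/\Lambda$. By Lemma \ref{lem:ode},
\[
|\Phi(z)|\leq C\int_y^\infty\left(L(L+\delta)n^2+\frac{\delta^2n}{\sqrt{\Lambda(\Lambda+\eta)}}\right)d\eta .
\]
For $\eta\geq\Lambda$ we have $n\leq2/\eta$ and $L\leq2\delta$, so this part contributes $O(\delta^2/\Lambda)$. For the rest, put
\[
\beta=1+\Lambda\max_{C_2\lambda\leq\eta\leq\Lambda}|\Phi(a+i\eta)| .
\]
On this interval $n^2\leq C\beta/(\Lambda\eta)$ by \eqref{gamma}, and $L\leq2\lambda/\eta$. Hence
\[
\Lambda|\Phi(z)|\leq C\beta\Bigl(\frac{\lambda^2}{y^2}+\frac{\delta\lambda}y+\delta^2\Bigr)\leq C\beta\Bigl(\frac{\lambda^2}{y^2}+\delta^2\Bigr),
\]
with $C$ independent of $C_2$. For $C_2$ large and $\delta$ small this implies $\beta\leq1+\beta/2$. So $\beta\leq2$, which proves \eqref{near}.

In the range of \eqref{far}, the factor multiplying $|\mathcal E|$ in \eqref{duhamel} is at most $1/|\zeta|\leq1/\eta$. There $\omega^2\leq2k\eta$, $L\leq2\delta$ and $n\leq2/\eta$. Thus
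\[
|\Phi(z)|\leq Ck\delta^2\int_{\lambda^2/k}^\infty\Bigl(\frac1{\eta^2}+\frac1{\lambda\eta^{3/2}}\Bigr)d\eta\leq\frac{Ck^2\delta^2}{\lambda^2}.\qedhere
\]
\end{proof}

\section{Pleijel's contour}\label{s:pleijel}

We now prove Theorem \ref{thm:main}. Let $\gamma(z)=e^{2t(z-\lambda^2)}$, and let $I$ and $I_0$ be the integrals of $\gamma$ over $[0,\lambda^2]$ against $\mu$ and $\mu_0$. Then
\begin{equation}\label{II}
I=e^{-k/2}\frac{N(x,\lambda)}{p_{2t}(x,x)},\qquad I_0=e^{-k/2}\frac{(k/2)^{k/2}}{\Gamma(\frac k2+1)}\geq\frac c{\sqrt k}.
\end{equation}

Put $y_0=C_2\lambda$ and $z_0=\lambda^2+iy_0$. For small $\delta$ we have $y_0\leq\lambda^2/k=1/4t$. Let $\mathcal C$ be the positively oriented boundary of the half-strip $\{\operatorname{Re}z<\lambda^2,\ |\operatorname{Im}z|<\lambda^2/k\}$, with the segment from $\bar z_0$ to $z_0$ removed. For real $u$ with $d=\lambda^2-u\neq0$, the integral of $\gamma(z)/(2\pi i(z-u))$ over the removed segment is
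\[
\frac1\pi\int_0^{y_0}\frac{d\cos2ty+y\sin2ty}{d^2+y^2}\,dy=\frac{\kappa d}{d^2+y_0^2}+O\Bigl(\frac{y_0^2}{d^2+y_0^2}\Bigr),
\]
where $\kappa=\frac1\pi\int_0^{y_0}\cos2ty\,dy$. Indeed, for $|d|\leq y_0$ both the integral and the main term are bounded. For $|d|>y_0$ they differ by $O(y_0^3/|d|^3+ty_0^3/d^2)$. Cauchy's formula therefore gives
\[
\gamma(u)1_{\{u\leq\lambda^2\}}=\frac1{2\pi i}\int_{\mathcal C}\frac{\gamma(z)\,dz}{z-u}+\frac{\kappa d}{d^2+y_0^2}+O\Bigl(\frac{y_0^2}{d^2+y_0^2}\Bigr).
\]
This extends to $u=\lambda^2$ by continuity from the left. Integrating against $\mu-\mu_0$, we obtain
\[
|I-I_0|\leq\int_{\mathcal C}|\gamma\Phi|\,|dz|+Cy_0\bigl(|\Phi(z_0)|+\operatorname{Im}m_0(z_0)\bigr).
\]

By \eqref{gamma} and \eqref{near}, the last term is $O(\lambda/\Lambda)=O(\delta/\sqrt k)$. Since $\Phi(\bar z)=\overline{\Phi(z)}$, it suffices to estimate the upper half of $\mathcal C$. It has three parts.
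\begin{itemize}
\item On the vertical part $|\gamma|=1$. By \eqref{near}, the contribution is at most $C\Lambda^{-1}(\lambda+\delta^2\lambda^2/k)\leq C\delta/\sqrt k$.
\item On the horizontal part with $a\geq\lambda^2/2$, we have $|\Phi|\leq C\delta^2/\Lambda$ and $\int|\gamma|\leq1/2t$. The contribution is at most $C\delta^2/\sqrt k$.
\item On the remaining part $\int|\gamma|=e^{-k/4}/2t$. By \eqref{far}, the contribution is at most $Cke^{-k/4}\delta^2\leq C\delta^2/\sqrt k$.
\end{itemize}
Hence $|I-I_0|\leq C\delta/\sqrt k\leq C\delta I_0$. By \eqref{II}, this is \eqref{mainheat}. Finally,
\[
\frac{(k/2)^{k/2}}{\Gamma(\frac k2+1)}(8\pi t)^{-k/2}=W(\lambda),\qquad\frac t3=\frac k{12\lambda^2},\qquad k^2t^2\leq\delta^4 .
\]
So Lemma \ref{lem:diagonal} turns \eqref{mainheat} into \eqref{main}. This proves Theorem \ref{thm:main}.\qed

\section{Codebooks and sharpness}\label{s:last}

\begin{proof}[Proof of Corollary \ref{cor:entropy}]
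We keep the normalization $\rho=1$. Let $\mathcal M(u)$ be the integral over $M$ of the main term in \eqref{mainheat} at frequency $u$. By Theorem \ref{thm:main}, it suffices to prove that $\ln\tau=(1+O(\sqrt\delta))\mathcal M(\lambda)/k$.

Pair \eqref{Apsi} with $\psi$, and use \eqref{source} and $\|\nabla\psi\|\leq C\sqrt{k/t}$. This gives
\[
\lambda\,\partial_\lambda\ln p_{k/2\lambda^2}(x,x)=4t(H\psi,\psi)=k+O(\sqrt k\,\delta^2).
\]
Let $\nu_j=(1+\lambda_j^2)^{1/2}$ and $\tilde N(u)=\sharp\{j:\nu_j\leq u\}$. For $u\geq u_0=C_3k$, with $C_3$ a large absolute constant, the last identity and \eqref{mainheat} give
\[
\frac{u\mathcal M'(u)}{\mathcal M(u)}=k\bigl(1+O(k/u)\bigr)\in\bigl[\tfrac34k,2k\bigr],\qquad\tilde N(u)=\bigl(1+O(k/u)\bigr)\mathcal M(u).
\]
In particular $\mathcal M(u)\leq(u/\lambda)^{3k/4}\mathcal M(\lambda)$ for $u_0\leq u\leq\lambda$. We may assume $C_3\delta\leq\frac12$. Then
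\begin{align*}
\Sigma(\lambda):=\sum_{\nu_j\leq\lambda}\ln\frac\lambda{\nu_j}
&=\int_1^\lambda\frac{\tilde N(u)}u\,du\\
&=\frac{\mathcal M(\lambda)}k+O\left(\int_{u_0}^\lambda\frac{k\mathcal M(u)}{u^2}\,du+\mathcal M(u_0)\ln u_0\right)\\
&=\bigl(1+O(\delta)\bigr)\frac{\mathcal M(\lambda)}k .
\end{align*}
Project $\mathcal X$ onto the coordinates with $\nu_j\leq\lambda$ and compare volumes. This gives $\ln\tau\geq\Sigma(\lambda)$.

For the upper bound, put $\theta=\sqrt\delta/k$, $\lambda_*=(1+\theta)\lambda$ and $N_*=\tilde N(\lambda_*)$. Group the coordinates with $\nu_j\leq\lambda_*$ into blocks $(1+\theta)^b\leq\nu_j<(1+\theta)^{b+1}$. There are $J\leq C\theta^{-1}\ln\lambda$ nonempty blocks. Given $f=\sum f_je_j\in\mathcal X$, round the energy $R^{-2}\sum\nu_j^2f_j^2$ of each block up to a positive multiple $w_b$ of $\theta/J$. At most $(1+J/\theta)^J$ lists $(w_b)$ occur.

The component of $f$ in block $b$ lies in a ball of radius $R\sqrt{w_b}(1+\theta)^{-b}$. Cover this ball by balls of radius $R\sqrt{w_b}/\lambda_*$, and discard all coordinates with $\nu_j>\lambda_*$. The total squared error is at most $(1+\theta)R^2/\lambda_*^2\leq\varepsilon^2$. By Rogers' theorem \cite{R}, a ball of radius $\alpha\geq1$ in $\mathbb R^d$ is covered by at most $Cd^{5/2}\alpha^d$ unit balls. Therefore
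\[
\ln\tau\leq\Sigma(\lambda_*)+\theta N_*+CJ\ln(2N_*J/\theta).
\]
The first two terms add up to $(1+O(\sqrt\delta))\mathcal M(\lambda)/k$. For the third, $\tilde N(u_0)\geq1$ gives
\[
N_*\geq c(C_3\delta)^{-3k/4}\geq ck^4\delta^{-3/2}.
\]
Also $\ln\lambda\leq C(k/\delta)^{1/4}$, so $J/\theta\leq Ck^3\delta^{-5/4}\leq CN_*^{5/6}$. The third term is thus $O(\theta N_*)$ as well.
\end{proof}

\begin{remark}[The exponents $5/4$ and $3/2$]
On the unit sphere $S=k(k-1)$ and $\vol(M)W(\lambda)=2\lambda^k/k!$. At $\lambda^2=l(l+k-1)$, counting spherical harmonics of degree at most $l$ gives
\[
N(\lambda)=\frac2{k!}\Bigl(l+\frac k2\Bigr)\prod_{j=1}^{k-1}(l+j).
\]
Now $(l+j)(l+k-j)=\lambda^2+l+j(k-j)$. The sum of $j(k-j)$ is $(k^3-k)/6$, and the sum of its squares is $(k^5-k)/30$. For $\lambda\geq k$ it follows that
\[
\ln\frac{N(\lambda)}{\vol(M)W(\lambda)}=\frac{kS}{12\lambda^2}-\frac{k^5}{120\lambda^4}+O\Bigl(\frac k\lambda+\frac{k^7}{\lambda^6}\Bigr).
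\]
Fix $\alpha>0$ and let $k\to\infty$. If $\lambda\sim\alpha k^{3/2}$, the ratio of $N$ to Weyl's term tends to $e^{1/(12\alpha^2)}\neq1$. If $\lambda\sim\alpha k^{5/4}$, its ratio to the main term of \eqref{main} tends to $e^{-1/(120\alpha^4)}\neq1$. So neither $k^{3/2}$ in Corollary \ref{cor:onset} nor $k^{5/4}$ in Theorem \ref{thm:main} can be replaced by a quantity of smaller order.
\end{remark}

\begin{remark}[The injectivity radius]
The threshold $\lambda\ell\asymp k$ is also necessary. There are lattice packings of density at least $2^{-k}$. They give flat tori with injectivity radius $\ell$ and volume at most $(2\ell)^k(2\pi e/k)^{k/2}$. For these tori $\vol(M)W(\lambda)\leq(2e\lambda\ell/k)^k$. This is below $2^{-k}$ when $\lambda\ell\leq k/12$, although $N(\lambda)\geq1$.
\end{remark}

\begin{remark}
For fixed $k$, the jumps of $N$ on the sphere have relative size asymptotic to $k/\lambda$. So the power of $\lambda$ in the error term is optimal. We do not know whether, for $K=\ell=1$, the error $k^{5/4}/\lambda$ in \eqref{main} can be replaced by $k/\lambda+k^5/\lambda^4$, which has the same threshold.
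\end{remark}

\begin{thebibliography}{99}\small

\bibitem{AB} T. Allard and H. B\"olcskei, Entropy of compact operators with applications to Landau--Pollak--Slepian theory and Sobolev spaces, arXiv:2406.05556.

\bibitem{A} V. G. Avakumovi\'c, \"Uber die Eigenfunktionen auf geschlossenen Riemannschen Mannigfaltigkeiten, Math. Z. 65 (1956).

\bibitem{BV} A. O. Barvinsky and G. A. Vilkovisky, Covariant perturbation theory (II), Nuclear Phys. B 333 (1990).

\bibitem{CY} J. Cheeger and S.-T. Yau, A lower bound for the heat kernel, Comm. Pure Appl. Math. 34 (1981).

\bibitem{CPR} Y. Chitour, D. Prandi and L. Rizzi, Weyl's law for singular Riemannian manifolds, arXiv:1903.05639.

\bibitem{D} H. Donnelly, Bounds for eigenfunctions of the Laplacian on compact Riemannian manifolds, J. Funct. Anal. 187 (2001).

\bibitem{Ha} R. S. Hamilton, A matrix Harnack estimate for the heat equation, Comm. Anal. Geom. 1 (1993).

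\bibitem{H} L. H\"ormander, The spectral function of an elliptic operator, Acta Math. 121 (1968).

\bibitem{IVW} A. Iosevich, A. Vagharshakyan and E. Wyman, High-dimensional signal compression: lattice point bounds and metric entropy, arXiv:2604.03178; revised in December 2026 as Uniform lattice-point asymptotics for high-dimensional ellipsoids.

\bibitem{KT} A. N. Kolmogorov and V. M. Tikhomirov, $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces, Uspekhi Mat. Nauk 14 (1959).

\bibitem{MO} J. E. Mazo and A. M. Odlyzko, Lattice points in high-dimensional spheres, Monatsh. Math. 110 (1990).

\bibitem{Mo} E. Mourre, Absence of singular continuous spectrum for certain self-adjoint operators, Comm. Math. Phys. 78 (1981).

\bibitem{MS} K. Mroz and A. Strohmaier, Explicit bounds on eigenfunctions and spectral functions on manifolds hyperbolic near a point, arXiv:1305.3771.

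\bibitem{Ni} L. Ni, The entropy formula for linear heat equation, J. Geom. Anal. 14 (2004).

\bibitem{P} \AA. Pleijel, On a theorem by P. Malliavin, Israel J. Math. 1 (1963).

\bibitem{R} C. A. Rogers, Covering a sphere with spheres, Mathematika 10 (1963).

\bibitem{Sa} Yu. Safarov, Fourier Tauberian theorems and applications, J. Funct. Anal. 185 (2001).

\bibitem{St} C. Stein, Approximate Computation of Expectations, Institute of Mathematical Statistics, 1986.

\bibitem{W} F.-Y. Wang, Logarithmic Sobolev inequalities on noncompact Riemannian manifolds, Probab. Theory Related Fields 109 (1997).

\end{thebibliography}

\end{document}
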